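\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Ghat}{\widehat{G}_{n,\sigma}}
\newcommand{\sigmahat}{\widehat{\sigma}}

\title{Exact Recovery of Latent Structure via\\ Over-smoothed Nonparametric Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

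\begin{abstract}
The multiscale clustering method of Aragam and Yang selects a scale for the nonparametric maximum likelihood estimator (NPMLE) and then doubles it before reading clusters off the atoms. We ask what this over-smoothing achieves and which factor is best. Consider a mixture of $K$ arbitrary $s$-sub-Gaussian components in any dimension, with weights at least $K^{-2}$, and fix the ratio $\sigma/s>1$. We prove that the maximizer at scale $\sigma$ is unique and has exactly one atom per component once the centers are $2\tau\sqrt{\log K}+O(\sigma)$ apart, where $\tau=\sigma^2/\sqrt{\sigma^2-s^2}$. This threshold is sharp up to the additive $O(\sigma)$. The best factor is therefore $\sqrt2$, and the separation it needs is $4s\sqrt{\log K}$. The constant $4$ cannot be lowered even for spherical Gaussians. For clusters of arbitrary shape, we bound the Hausdorff distance between the fitted and latent supports independently of the ambient dimension. The recovery theorems are deterministic and apply to samples at all scales simultaneously, with an effective noise level that we quantify.
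\end{abstract}

\section{Introduction}

The nonparametric maximum likelihood estimator \citep[NPMLE,][]{kw} of a Gaussian location mixture summarizes a data set by a discrete measure, without being told how many atoms to use. \citet{ay} turned this into a model-free approach to clustering: they compute the NPMLE over a range of kernel scales $\sigma$ and read the clusters off the support of one of the resulting measures.

The support, however, is fragile. An atom of negligible weight is invisible in Wasserstein distance, yet it can create a cluster or link two others. For this reason their consistency theorem first thresholds a smoothed version of the NPMLE. Their algorithm uses a simpler device: having selected a scale $\sigmahat$, it refits at $2\sigmahat$. This cleans up the support in their experiments, but the step comes with no guarantee, and the factor $2$ is empirical.

We are led to the following question. \emph{When does over-smoothing make the support itself correct, and by what factor should one over-smooth?} We answer it for components of unknown form in every dimension. If the components have sub-Gaussian width $s$, the resolution of the fit at scale $\sigma>s$ turns out to be
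\begin{equation}\label{eq:tau}
\tau=\tau(\sigma,s)=\frac{\sigma^2}{\sqrt{\sigma^2-s^2}} .
\end{equation}
It is poor when $\sigma$ is close to $s$ and again when $\sigma$ is large. Its minimum, $2s$, is attained at $\sigma=\sqrt2\,s$.

\subsection{Overview}

As an example, take $K$ equally weighted Gaussians $\mathcal N(\mu_k,s^2I)$ whose centers lie on the coordinate axes of $\R^K$, at mutual distance $\Delta=\varrho s\sqrt{\log K}$, with $K$ large. If $\varrho>4$, the population fit at scale $\sqrt2\,s$ has exactly $K$ atoms, one next to each center. If $3\le\varrho<4$, the components can still be classified almost perfectly, but over-smoothing no longer finds them. No measure supported near the centers is optimal, because moving a little mass to the origin increases the likelihood.

The table gives the critical value of $\varrho$ as $K\to\infty$, in the worst case over configurations of equally weighted centers.
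\begin{center}
\begin{tabular}{l|cccc}
Over-smoothing factor $\sigma/s$ & $1.1$ & $\sqrt2$ & $2$ & $3$\\ \hline
Arbitrary $s$-sub-Gaussian components & $5.28$ & $4$ & $4.62$ & $6.36$\\
Spherical Gaussian components & $4$ & $4$ & $4.62$ & $6.36$
\end{tabular}
\end{center}
Thus doubling costs about $15\%$ in separation. The factor $\sqrt2$ is also the point below which the shape of the components starts to matter.

\subsection{Main Ingredients}

The atoms of the NPMLE are global maxima of a gradient function $D$, which must stay below $1$. When a component is fitted by an atom at its center $\mu_k$, its contribution to $D(\theta)$ is at most $e^{-|\theta-\mu_k|^2/2\tau^2}$. This is the source of \eqref{eq:tau}. In high dimension many such bumps can pile up far from every center. We control their sum by a packing inequality with the optimal exponent (Lemma~\ref{lem:packing}). We then construct a $K$-atom fixed point of the EM map and verify that it is the global maximizer. Without separation there is no such candidate, and we instead derive a self-bounding inequality for the distance that each component's mass travels.

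\subsection{Summary of Results and Contributions}

Our main result is the exact recovery condition of Theorem~\ref{thm:exact}, together with its refinement for Gaussians (Theorem~\ref{thm:gauss}) and the matching lower bounds (Theorem~\ref{thm:lower}). These identify the optimal factor (Corollary~\ref{cor:best}). Theorem~\ref{thm:hausdorff} drops the separation assumption and locates every support point, however light. It justifies the dendrogram of the atoms for curved clusters such as rings (Corollary~\ref{cor:shape}).

On the statistical side, Theorem~\ref{thm:sample} transfers these results to samples. The sharp constant is retained when the sample size is exponential in $d$ and polynomial in $1/\lmin$. For smaller samples the width $s$ is inflated by an explicit factor. As an application, the algorithm of \citet{ay}, with its own scale selection and doubling, finds the exact number of components of a separated Gaussian mixture (Corollary~\ref{cor:algo}).

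\subsection{Related Work}

The gradient characterization of the NPMLE is due to \citet{lindsay}. \citet{pw} proved that it has $O(\log n)$ atoms for sub-Gaussian data on the line. In higher dimension, \citet{wang} proved almost sure uniqueness. The closest result on the support size is that of \citet{hsw}: the correctly specified NPMLE over a cube has $O_P((\log n/\log\log n)^d)$ atoms, and $O_P(1)$ atoms for a fixed finite Gaussian mixture. These bounds need no separation, but they do not determine the number of atoms or exclude distant ones. We obtain the exact number and the locations, for non-Gaussian components, with a separation condition free of the dimension.

At the population level, the multiscale NPMLE is the squared-error rate--distortion problem, whose solution path is studied in deterministic annealing \citep{rose}. \citet{lg} used it for clustering, with atoms restricted to the data. For Gaussian mixture sources, \citet{wg} determine the rate--distortion function at small distortion, and its slope at zero rate in terms of a sub-Gaussian constant. Our results concern the scales between these two ends. \citet{sbb} fit a known number of components with an inflated variance and determine when the totally collapsed configuration is locally stable. We do not supply $K$, and our threshold comes from the appearance of unwanted atoms.

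The order $s\sqrt{\log K}$ is familiar as the separation needed to learn Gaussian mixtures from polynomially many samples \citep{rv}. Our contribution is the exact sparsity of a convex program at this order, and its sharp constant. Among other convex methods, semidefinite $k$-means recovers all labels at the information-theoretic threshold, which requires $\Delta\gtrsim s\sqrt{\log n}$ \citep{cy}. The guarantee of \citet{jvz} for sum-of-norms clustering allows $n\to\infty$, but covers only observations near the centers. Finally, deconvolution estimates a latent support consistently when the noise is known \citep{genovese} or has an independence structure \citep{cgl}. We assume only a tail bound on the noise, and accordingly obtain an error proportional to $s$.

\subsection{Notation}

We write $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$, $\phi=\phi_1$, $B(x,r)$ for a closed Euclidean ball, and $d_H$ for the Hausdorff distance. A number $\eps>0$ is fixed throughout, and a scale is \emph{over-smoothed} if $\sigma\ge(1+\eps)s$. The positive constants $c,C$ may change from line to line and depend only on $\eps$, unless a subscript indicates otherwise.

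Section~\ref{sec:background} sets up the problem. Sections~\ref{sec:exact} and~\ref{sec:shape} treat separated components and arbitrary shapes, and Section~\ref{sec:sample} treats samples. The appendices contain the proofs.

\section{Background}\label{sec:background}

\subsection{Nonparametric Maximum Likelihood}

Let $P$ be a probability measure on $\R^d$ with finite second moment. A \emph{maximizer at scale $\sigma$} is a probability measure $G$ on $\R^d$ that maximizes
\[
\mathcal L_\sigma(G)=\int\log(\phi_\sigma*G)\,dP .
\]
For a population $P$ this is the projection $G_\sigma$ of \citet{ay}, and for an empirical measure it is the NPMLE $\Ghat$. We do not constrain the support. Whenever our maximizer is unique and supported in their compact parameter set $\Theta$, it is also their unique maximizer. Define the gradient function
\[
D_G(\theta)=\int\frac{\phi_\sigma(y-\theta)}{(\phi_\sigma*G)(y)}\,dP(y).
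\]
The following facts are classical \citep{lindsay}; Appendix~\ref{app:prelim} recalls the argument.

\begin{lemma}\label{lem:kkt}
A maximizer exists, and $G$ is one if and only if $D_G\le1$ on $\R^d$. All maximizers have the same density $\phi_\sigma*G$ $P$-almost everywhere, hence the same gradient function $D$, and $D=1$ on their supports.
\end{lemma}

\subsection{Sub-Gaussian Decompositions}

A law with mean $\mu$ is \emph{$s$-sub-Gaussian} if $\E e^{v\cdot(Y-\mu)}\le e^{s^2|v|^2/2}$ for all $v\in\R^d$. Examples are Gaussians with covariance at most $s^2I$ and all laws supported in a ball of radius $s$.

\begin{definition}
An \emph{$s$-decomposition} of $P$ is a representation $P=\sum_{k=1}^K\lambda_kP_k$ with $\lambda_k>0$, in which each $P_k$ is an $s$-sub-Gaussian probability measure. The mean $\mu_k$ of $P_k$ is its \emph{center}. We put
\[
\Delta_{jk}=|\mu_j-\mu_k|,\qquad \Delta=\min_{j\ne k}\Delta_{jk},\qquad \lmin=\min_k\lambda_k,\qquad K_*=\max\{K,\lmin^{-1/2}\}.
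\]
The scale $\sigma$ \emph{resolves} the decomposition if the maximizer is unique and has the form $\sum_{k=1}^Kw_k\delta_{\theta_k}$, with exactly $K$ atoms and $|\theta_k-\mu_k|\le\sigma$ for all $k$.
\end{definition}

This notion is intrinsic to the method: every finite fit produces such a decomposition.

\begin{proposition}\label{prop:converse}
If $\sum_{k=1}^Kw_k\delta_{\theta_k}$, with all $w_k>0$, is a maximizer at scale $\sigma$, then $P$ has a $\sigma$-decomposition with weights $w_k$ and centers $\theta_k$. A point mass is a maximizer if and only if $P$ is $\sigma$-sub-Gaussian.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prelim}.\end{proof}

\section{Exact Recovery of the Components}\label{sec:exact}

\subsection{One Atom per Component}

Let $K\ge2$. We measure the overlap of a decomposition at resolution $t$ by
\begin{equation}\label{eq:eta}
\eta(t)=\max_k\sum_{j\ne k}\Big(a_{jk}+\frac{\lambda_j}{\lambda_k}a_{jk}^2\Big),\qquad a_{jk}=\exp\Big(-\frac{(\Delta_{jk}-\sigma)_+^2}{4t^2}\Big).
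\end{equation}

\begin{theorem}\label{thm:exact}
Let $P$ have an $s$-decomposition and let $\sigma\ge(1+\eps)s$. If $\eta(\tau)\le c$, and in particular if
\begin{equation}\label{eq:sep}
\Delta\ge2\tau\sqrt{\log K_*}+C\sigma,
\end{equation}
then $\sigma$ resolves the decomposition, and
\[
\max_k\Big\{\frac{|\theta_k-\mu_k|}{\sigma}+\Big|\frac{w_k}{\lambda_k}-1\Big|\Big\}\le C\sqrt{\eta(\tau)} .
\]
The Bayes partition $y\mapsto\arg\max_kw_k\phi_\sigma(y-\theta_k)$ mislabels a draw from $P$ with probability at most $CKe^{-(\Delta-\sigma)^2/2\tau^2}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

The components may overlap and may have unbounded support. At $\sigma=\sqrt2\,s$ the leading error exponent is $\Delta^2/8s^2$, which is optimal already for two Gaussians \citep[cf.][]{lz}.

\begin{remark}
In low dimension the condition on $\eta$ is weaker than \eqref{eq:sep}. At most $(2i+1)^d$ centers lie within distance $i\Delta$ of a given one, so for equal weights $\Delta\ge C\sigma\sqrt d$ suffices, whatever $K$ is.
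\end{remark}

\begin{remark}
Combining the theorem with Proposition~\ref{prop:converse} gives a statement about every data set. If $\Ghat$ has $K$ atoms, of weights at least $K^{-2}$ and mutual distances at least $4\sigma\sqrt{\log K}+C\sigma$, then the NPMLE at scale $\sqrt2\,\sigma$ again has exactly $K$ atoms.
\end{remark}

For spherical Gaussians, the deterioration of $\tau$ below $\sqrt2\,s$ does not occur.

\begin{theorem}\label{thm:gauss}
Let $P_k=\mathcal N(\mu_k,s^2I)$ and $(1+\eps)s\le\sigma\le\sqrt2\,s$. If $\eta(2s)\le c$, and in particular if $\Delta\ge4s\sqrt{\log K_*}+Cs$, then $\sigma$ resolves the decomposition.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\subsection{The Optimal Amount of Over-smoothing}

Both theorems are sharp up to their additive terms. For $0<s_0\le s$, define the \emph{simplex mixture} on $\R^K$ by
\[
P^{s,s_0}=\frac1K\sum_{k=1}^K\mathcal N\Big(\frac{\Delta}{\sqrt2}\,e_k,\;s_0^2I+(s^2-s_0^2)e_ke_k^\top\Big).
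\]
This is an $s$-decomposition with all $\Delta_{jk}=\Delta$ and $K_*=K$.

\begin{theorem}\label{thm:lower}
Let $\sigma\ge(1+\eps)s$, and consider any of the following cases:
\begin{enumerate}
\item[(i)] $\sigma\le\sqrt2\,s$, $s_0=s$ and $t=2s$;
\item[(ii)] $\sigma\le\sqrt2\,s$, $s_0^2=(\sigma^2-s^2)/2$ and $t=\tau$;
\item[(iii)] $\sigma\ge\sqrt2\,s$, $s_0=s$ and $t=\tau$.
\end{enumerate}
If $r\ge\sigma$ and $Cr\le\Delta\le2t\sqrt{\log K}-Cr$, then every maximizer for $P^{s,s_0}$ has a support point at distance more than $r$ from all the centers. Almost surely, the same is true of $\Ghat$ for all large $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}\label{cor:best}
Every $s$-decomposition with $\lmin\ge K^{-2}$ and $\Delta\ge4s\sqrt{\log K}+Cs$ is resolved by $\sigma=\sqrt2\,s$. For large $K$, no other fixed ratio $\sigma/s>1$ has this property. If $Cs\le\Delta\le4s\sqrt{\log K}-Cs$, then no over-smoothed scale resolves the spherical mixture $P^{s,s}$.
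\end{corollary}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Latent Structures of Arbitrary Shape}\label{sec:shape}

A ring is not a narrow component, but it is a union of many narrow components that are not separated from one another. We therefore turn to general decompositions, and define the local complexity
\[
\Lambda=\max_k\sum_{j=1}^K\frac{\lambda_j}{\lambda_k}\exp\Big(-\frac{\Delta_{jk}^2}{12\tau^2}\Big).
\]
Always $1\le\Lambda\le1/\lmin$, but only components near $\mu_k$ or much heavier than $P_k$ contribute appreciably.

\begin{theorem}\label{thm:hausdorff}
Let $P$ have an $s$-decomposition and let $\sigma>s$. Every maximizer $G$ at scale $\sigma$ satisfies
\[
d_H\big(\supp G,\{\mu_1,\dots,\mu_K\}\big)\le11\,\frac{\tau^3}{\sigma^2}\sqrt{\log\Lambda}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:hausdorff}.\end{proof}

\begin{corollary}\label{cor:shape}
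Let $P$ be the law of $X+\xi$, where $\E[e^{v\cdot\xi}\mid X]\le e^{s^2|v|^2/2}$ for all $v$. Suppose that the law $G_0$ of $X$ has compact support $S$ and that, for some $\kappa\ge1$,
\[
G_0(B(x,2r))\le2^\kappa G_0(B(x,r))\qquad\text{for all }x\in S,\ r\ge s/2 .
\]
Then every maximizer $G$ at scale $2s$ satisfies
\[
d_H(\supp G,S)<\rho:=Cs\sqrt{\kappa\log(2\kappa)},
\]
where $C$ is an absolute constant. The same holds for $\widehat G_{n,2s}$ with probability tending to one. If $S$ is a union of $J$ connected sets at mutual distances at least $4\rho$, then cutting the single-linkage dendrogram of the support at height $2\rho$ gives exactly $J$ clusters, one for each set.
\end{corollary}
\begin{proof}See Appendix~\ref{app:hausdorff}.\end{proof}

The radius $\rho$ does not involve the ambient dimension or the diameter of $S$, and the noise may depend on $X$. No atom is discarded. The simplex has $\kappa=\log_2K$, so Theorem~\ref{thm:lower} shows that the factor $\sqrt\kappa$ is necessary.

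\section{Finite Samples and the Clustering Algorithm}\label{sec:sample}

Theorems~\ref{thm:exact} and~\ref{thm:hausdorff} apply to empirical measures. It remains to bound the width of the empirical components.

\begin{theorem}\label{thm:sample}
Let $Y_1,\dots,Y_n$ be i.i.d.\ from a law with an $s$-decomposition. Put $m=n\lmin$, let $\alpha,\beta\in(0,1/2]$, and define $s_n$ in either of the following ways:
\begin{enumerate}
\item[(a)] $s_n=(1+\beta)s$, provided $\log m\ge C_\beta\,(d+\log(K/\alpha))$;
\item[(b)] $s_n=Cs\sqrt{1+(d+\log(K/\alpha))/\log m}$, provided $m\ge C\log(K/\alpha)$.
\end{enumerate}
With probability at least $1-\alpha$, the empirical measure has an $s_n$-decomposition with weights in $[\lambda_k/2,2\lambda_k]$ and centers within $s_n/2$ of the $\mu_k$. On this event, simultaneously for all $\sigma\ge(1+\eps)s_n$ such that
\[
\Delta\ge2\tau(\sigma,s_n)\sqrt{\log K_*}+C\sigma,
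\]
the NPMLE $\Ghat$ is unique and has exactly $K$ atoms, one in each ball $B(\mu_k,\sigma)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sample}.\end{proof}

\begin{remark}
In high dimension the scale does have to be inflated. The inequality $D(Y_1)\le1$ gives $(\phi_\sigma*\Ghat)(Y_1)\ge\phi_\sigma(0)/n$, so there is a support point within $\sigma\sqrt{2\log n}$ of $Y_1$. For spherical Gaussian components, $Y_1$ is at distance at least $s\sqrt d/2$ from every center with probability at least $1-Ke^{-cd}$. Hence the conclusion requires $\sigma\gtrsim s\sqrt{d/\log n}$ when $d\gg\log K$. This matches (b) when $d\gg\log n$ and $\log m\asymp\log n$.
\end{remark}

Recall the algorithm of \citet{ay}. It computes the NPMLE over a compact set $\Theta$, with log-likelihood $\widehat\ell_n(\sigma)$, and lets $\widehat K(\sigma)$ be the number of groups formed by linking atoms at distance at most $2\sigma$. It chooses $\sigmahat\in\Sigma$ to minimize $-2\widehat\ell_n(\sigma)+d\widehat K(\sigma)\log n$, and refits at $2\sigmahat$.

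\begin{corollary}\label{cor:algo}
Let $P=\sum_k\lambda_k\mathcal N(\mu_k,s^2I)$ with $\Delta\ge\frac{8}{\sqrt3}s\sqrt{\log K_*}+Cs$, where $C$ is an absolute constant. Suppose that $\Theta$ contains the balls $B(\mu_k,3s)$ and that $\Sigma\subset(0,\infty)$ is compact and contains $s$. With probability tending to one, $\widehat G_{n,2\sigmahat}$ has exactly $K$ atoms, one in each of these balls, and $\widehat K(2\sigmahat)=K$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:sample}.\end{proof}

\section{Discussion}

Over-smoothing makes the support of the NPMLE reliable, with no thresholding of light atoms. Its effect is summarized by the resolution $\tau$, and the worst-case optimal scale is $\sqrt2$ times the width of the components.

Several points remain open. Our constants deteriorate as $\sigma/s\to1$. We do not claim that the leading constant in \eqref{eq:sep} is sharp when $\lmin\ll K^{-2}$, nor do we determine it for samples with $d\gg\log n$. We have shown that the selected scale $\sigmahat$ estimates $s$ only for spherical Gaussian components, and choosing the scale from data for general components is a natural next problem. Finally, our results concern the exact maximizer and do not address the cost of computing it.

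\appendix

\section{Preliminaries and Proof of Proposition \ref{prop:converse}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
The functional $\mathcal L_\sigma$ is finite on probability measures. By Fatou's lemma it is upper semicontinuous on the vaguely compact set of sub-probability measures. So it attains its maximum there, necessarily at a measure of mass one. If $G$ is a maximizer, differentiating along $(1-u)G+u\delta_\theta$ at $u=0^+$, again with Fatou's lemma, gives $D_G(\theta)\le1$. Conversely, $\log x\le x-1$ gives $\mathcal L_\sigma(H)-\mathcal L_\sigma(G)\le\int D_G\,dH-1$. Strict concavity of the logarithm determines the optimal density $P$-a.e. Finally, $D$ is smooth, being a Gaussian times an everywhere finite Laplace transform, and $\int D\,dG=1$. Hence $D=1$ on $\supp G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $G=\sum_kw_k\delta_{\theta_k}$ and $dQ_k(y)=\phi_\sigma(y-\theta_k)\,dP(y)/(\phi_\sigma*G)(y)$. Then $P=\sum_kw_kQ_k$ and
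\[
\int e^{v\cdot(y-\theta_k)}\,dQ_k(y)=e^{\sigma^2|v|^2/2}D_G(\theta_k+\sigma^2v).
\]
For a maximizer we have $D_G\le1$, $D_G(\theta_k)=1$ and $\nabla D_G(\theta_k)=0$. So $Q_k$ is a $\sigma$-sub-Gaussian probability measure with mean $\theta_k$. If $K=1$, then $Q_1=P$, and the same identity gives the converse.
\end{proof}

In the rest of this appendix, in Appendix~\ref{app:exact}, and in the proofs of Theorems~\ref{thm:lower} and~\ref{thm:hausdorff}, we rescale so that $\sigma=1$. We write
\[
\gamma=1-s^2=\tau^{-2}.
\]
Over-smoothing then means $\gamma\ge\gamma_0:=1-(1+\eps)^{-2}$. We denote by $\E_k$ the expectation over $Y\sim P_k$.

\begin{lemma}\label{lem:tilt}
For all $\theta,h\in\R^d$,
\[
\E_k\frac{\phi(Y-\theta)}{\phi(Y-\mu_k-h)}\le\exp\Big(\frac{|h|^2}{2\gamma}-\frac\gamma2\Big|\theta-\mu_k+\frac{s^2}{\gamma}h\Big|^2\Big).
\]
\end{lemma}
\begin{proof}
With $x=\theta-\mu_k$, the ratio equals $\exp\{(x-h)\cdot(Y-\mu_k)+(|h|^2-|x|^2)/2\}$. Its expectation is at most $\exp\{(s^2|x-h|^2+|h|^2-|x|^2)/2\}$. Now complete the square in $x$.
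\end{proof}

The next lemma adapts the positivity argument behind the bounds of \citet{rankin} on spherical codes.

\begin{lemma}\label{lem:packing}
Let $\nu_1,\dots,\nu_K,\theta\in\R^d$ and $t,\omega_1,\dots,\omega_K>0$. With $z=\min_j|\theta-\nu_j|^2/2t^2$,
\[
\sum_je^{-|\theta-\nu_j|^2/2t^2}\le(1+z)e^{-z}+\Gamma,\qquad\text{where }\ \Gamma=\max_k\sum_{j\ne k}\frac{\omega_j}{\omega_k}e^{-|\nu_j-\nu_k|^2/4t^2}.
\]
\end{lemma}
\begin{proof}
Put $x_j=(\nu_j-\theta)/(\sqrt2\,t)$, $g_j=e^{-|x_j|^2}$ and $T=\sum_jg_j$. Since $2\sqrt{g_jg_k}\le g_k\omega_j/\omega_k+g_j\omega_k/\omega_j$,
\begin{align*}
\Gamma T&\ge\sum_{j\ne k}\sqrt{g_jg_k}\,e^{-|x_j-x_k|^2/2}=\sum_{j\ne k}g_jg_ke^{x_j\cdot x_k}\ge\sum_{j\ne k}g_jg_k(1+x_j\cdot x_k)\\
&=T^2+\Big|\sum_jg_jx_j\Big|^2-\sum_jg_j^2(1+|x_j|^2)\ge T^2-T(1+z)e^{-z}.
\end{align*}
The last step uses that $(1+u)e^{-u}$ decreases on $[0,\infty)$. Divide by $T$.
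\end{proof}

We also use a standard fact \citep[Sections 2.5--2.6]{vershynin}. If a real variable $X$ satisfies $\E e^{X^2/b^2}\le2$, or $\Pr(|X|\ge x)\le2e^{1-x^2/b^2}$ for all $x>0$, then it is $Cb$-sub-Gaussian, with $C$ absolute.

\section{Proof of Theorems \ref{thm:exact} and \ref{thm:gauss}}\label{app:exact}

We prove both theorems together. Set
\[
(t,q)=(\tau,1)\ \text{ for Theorem~\ref{thm:exact}},\qquad (t,q)=\big(2s,\tfrac1{2\gamma}\big)\ \text{ for Theorem~\ref{thm:gauss}}.
\]
In the second case $s^2\ge1/2$, so in both cases $t,q\in[1,C]$. Let $\eta=\eta(t)\le1$ and $\zeta=\eta^{1/(2q)}\ge\sqrt\eta$. With $a=\max_{j\ne k}a_{jk}$ we have $\eta\le Ka+a^2/\lmin\le K_*a+(K_*a)^2$. Hence $\Delta\ge2t\sqrt{\log K_*}+C$ implies $\eta\le c$, and it suffices to treat the latter condition.

For $\delta\le\gamma_0/2$, let $\mathcal B_\delta$ be the compact convex set of $(w_k,\theta_k)_{k\le K}$ with $|w_k/\lambda_k-1|\le\delta$ and $|\theta_k-\mu_k|\le\delta$ for all $k$. The weights need not sum to one. For such a configuration define
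\[
p=\sum_kw_k\phi(\cdot-\theta_k),\qquad\pi_k=\frac{w_k\phi(\cdot-\theta_k)}{p},\qquad D_k(\theta)=\lambda_k\E_k\frac{\phi(Y-\theta)}{p(Y)},\qquad D=\sum_kD_k,
\]
and
\[
h_k=\theta_k-\mu_k,\qquad\nu_k=\mu_k-\frac{s^2}{\gamma}h_k,\qquad g_k(\theta)=e^{-|\theta-\nu_k|^2/2t^2}.
\]
Note that $|\nu_k-\mu_k|\le\delta/\gamma\le1/2$.

\begin{lemma}\label{lem:envelope}
On $\mathcal B_\delta$, for every set of indices $I$ and every $k$,
\begin{align}
\sum_{j\in I}D_j&\le(1+C\delta)\Big(\sum_{j\in I}g_j\Big)^{1/q},\label{eq:env}\\
\E_k[1-\pi_k(Y)]&\le C\sum_{j\ne k}\Big(1+\frac{\lambda_j}{\lambda_k}\Big)a_{jk}^2\le C\eta.\label{eq:leak}
\end{align}
\end{lemma}
\begin{proof}
\emph{Sub-Gaussian case.} Since $p\ge w_j\phi(\cdot-\theta_j)$, Lemma~\ref{lem:tilt} gives $D_j\le(1+C\delta)g_j$, which proves \eqref{eq:env}. It also gives $\E_k[\pi_j/\pi_k]\le C(\lambda_j/\lambda_k)g_k(\theta_j)$. As $|\theta_j-\nu_k|\ge\Delta_{jk}-1$, we have $g_k(\theta_j)\le a_{jk}^2$. Now \eqref{eq:leak} follows from $1-\pi_k\le\sum_{j\ne k}\pi_j/\pi_k$.

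\emph{Gaussian case.} Here we use fractional moments, as in \citet{gallager}. With $b=\gamma/s^2$, completing the square gives
\[
\frac{\phi_s(y-\mu_j)}{\phi(y-\theta_j)}=s^{-d}\exp\Big(\frac{|h_j|^2}{2\gamma}-\frac b2|y-\nu_j|^2\Big).
\]
A ratio of sums is at most the largest ratio of corresponding terms, so
\[
\frac{\sum_{j\in I}\lambda_j\phi_s(y-\mu_j)}{p(y)}\le(1+C\delta)s^{-d}\max_{j\in I}e^{-b|y-\nu_j|^2/2}.
\]
Integrate against $\phi(y-\theta)$ and use $s^{-d}\phi(z)e^{-b|z|^2/2}=\phi_s(z)$. With $Z\sim\mathcal N(0,s^2I)$ and $x_j=\nu_j-\theta$, we get
\[
\sum_{j\in I}D_j(\theta)\le(1+C\delta)\,\E\max_{j\in I}e^{bZ\cdot x_j-b|x_j|^2/2}\le(1+C\delta)\Big(\sum_{j\in I}\E e^{qb(Z\cdot x_j-|x_j|^2/2)}\Big)^{1/q}.
\]
Since $qb=1/(2s^2)$, the $j$th expectation is $e^{-|x_j|^2/8s^2}=g_j(\theta)$. This proves \eqref{eq:env}.

Next let $u=1/(2s^2)\le1$. Then $\pi_j\le\min\{1,\pi_j/\pi_k\}\le(\pi_j/\pi_k)^u$, and a Gaussian integral gives
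\[
\E_k\Big(\frac{\pi_j}{\pi_k}\Big)^u=\Big(\frac{w_j}{w_k}\Big)^u\exp\Big(\frac{|h_k|^2}{2s^2}-\frac{|\mu_j-\mu_k+h_j+h_k|^2}{8s^2}\Big)\le C\Big(1+\frac{\lambda_j}{\lambda_k}\Big)a_{jk}^2 .
\]
Summing over $j\ne k$ proves \eqref{eq:leak}.
\end{proof}

Since $|\nu_j-\nu_k|\ge\Delta_{jk}-1$, Lemma~\ref{lem:packing} with $\omega_j=1$ and \eqref{eq:env} give
\begin{equation}\label{eq:global}
D(\theta)\le(1+C\delta)\big[(1+z)e^{-z}+\eta\big]^{1/q},\qquad z=\min_j\frac{|\theta-\nu_j|^2}{2t^2}.
\end{equation}

\paragraph{Step 1: The other components are negligible near a center.}
Let $F_k=D-D_k$. We claim that for every configuration in $\mathcal B_{\gamma_0/2}$ and every unit vector $u$,
\begin{equation}\label{eq:foreign}
|F_k|+|\partial_uF_k|+|\partial_u^2F_k|\le C\zeta\qquad\text{on }B(\mu_k,1/2).
\end{equation}
Let $V$ be the image of the measure $\sum_{j\ne k}\lambda_j\phi(y-\nu_k)p(y)^{-1}dP_j(y)$ under $y\mapsto x=y-\nu_k$. Then
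\begin{equation}\label{eq:laplace}
F_k(\nu_k+v)=e^{-|v|^2/2}\int e^{v\cdot x}\,dV(x).
\end{equation}
By \eqref{eq:global}, $\int e^{v\cdot x}dV\le Ce^{|v|^2/2}$ for all $v$. By \eqref{eq:env}, the total mass of $V$ is $F_k(\nu_k)\le C(\sum_{j\ne k}a_{jk}^2)^{1/q}\le C\zeta^2$. For $|v|\le1$ and $i\in\{0,1,2\}$, Cauchy--Schwarz therefore gives
\[
\int|u\cdot x|^ie^{v\cdot x}\,dV\le C\zeta\Big(\int(e^{u\cdot x}+e^{-u\cdot x})e^{2v\cdot x}\,dV\Big)^{1/2}\le C\zeta .
\]
Differentiating \eqref{eq:laplace} proves \eqref{eq:foreign}, since $B(\mu_k,1/2)\subset B(\nu_k,1)$.

\paragraph{Step 2: A stationary configuration.}
Consider the EM map $w_k'=\int\pi_k\,dP$, $\theta_k'=\int y\,\pi_k\,dP/w_k'$. It is continuous by dominated convergence. Separating the $k$th component of $P$,
\begin{align*}
w_k'&=\lambda_k-\lambda_k\E_k[1-\pi_k]+w_kF_k(\theta_k),\\
w_k'(\theta_k'-\mu_k)&=-\lambda_k\E_k[(1-\pi_k)(Y-\mu_k)]+w_k\big(\nabla F_k(\theta_k)+h_kF_k(\theta_k)\big).
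\end{align*}
For a unit vector $u$, Cauchy--Schwarz and \eqref{eq:leak} give $|\E_k[(1-\pi_k)\,u\cdot(Y-\mu_k)]|\le C\sqrt\eta$. Together with \eqref{eq:foreign}, this shows that for small $\eta$ the map sends $\mathcal B_{\gamma_0/2}$ into $\mathcal B_{C\zeta}\subset\mathcal B_{\gamma_0/2}$. By Brouwer's theorem it has a fixed point, which lies in $\mathcal B_{C\zeta}$. We work with this configuration from now on. The fixed point equations give
\begin{equation}\label{eq:stationary}
\sum_kw_k=1,\qquad D(\theta_k)=1,\qquad\nabla D(\theta_k)=0 .
\end{equation}

\paragraph{Step 3: The gradient function near the centers.}
Let $|\theta-\mu_k|\le r\le1/2$ and $|u|=1$. We have
\[
\partial_u^2D_k(\theta)=\E_k\big[\{(u\cdot(Y-\theta))^2-1\}\,W\big],\qquad W=\frac{\lambda_k}{w_k}\,\pi_k(Y)\,e^{(|h_k|^2-|\theta-\mu_k|^2)/2}\,e^{(\theta-\theta_k)\cdot(Y-\mu_k)} .
\]
Sub-Gaussianity and Jensen's inequality give $\E_k(e^{v\cdot(Y-\mu_k)}-1)^2\le e^{2|v|^2}-1$. With \eqref{eq:leak} and $0\le\pi_k\le1$, this yields $\|W-1\|_{L^2(P_k)}\le C(r+\zeta)$. Also $u\cdot(Y-\theta)$ has second moment at most $s^2+r^2$ and fourth moment at most $C$. Adding \eqref{eq:foreign},
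\[
\partial_u^2D(\theta)\le-\gamma+r^2+C(r+\zeta).
\]
Fix $r$, depending only on $\eps$, so that the right side is negative for all small $\eta$. Then $D$ is strictly concave on $B(\mu_k,r)$, and this ball contains $\theta_k$ when $\eta$ is small. By \eqref{eq:stationary}, $D<1$ on the ball except at $\theta_k$.

\paragraph{Step 4: The gradient function away from the centers.}
For small $\eta$ we have $|\nu_k-\mu_k|\le C\zeta\le r/2$. Outside the balls $B(\mu_k,r)$, \eqref{eq:global} therefore holds with $\delta=C\zeta$ and $z\ge r^2/8t^2\ge c$. It follows that $D\le(1+C\zeta)(1-c+\eta)^{1/q}<1$ there, once $\eta$ is small.

\paragraph{Step 5: Conclusion.}
We have shown that $D\le1$, with equality exactly at $\theta_1,\dots,\theta_K$. These points are distinct, since $\eta<1$ forces $\Delta>1$. By Lemma~\ref{lem:kkt}, $\sum_kw_k\delta_{\theta_k}$ is a maximizer. Any other has the form $\sum_k(1+x_k)w_k\delta_{\theta_k}$ with $\sum_kx_k\pi_k=0$ $P$-a.e. Choose $k$ to maximize $|x_k|$ and integrate against $P_k$. This gives $|x_k|\,\E_k\pi_k\le|x_k|\,\E_k[1-\pi_k]$, so $x_k=0$ by \eqref{eq:leak}. Hence the maximizer is unique.

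The bounds on $\theta_k$ and $w_k$ hold because the fixed point lies in $\mathcal B_{C\zeta}$, and $\zeta=\sqrt\eta$ when $q=1$. Finally, a draw from $P_k$ is mislabeled only if $\pi_k\le1/2$. By \eqref{eq:leak}, the total error probability is at most $2\sum_k\lambda_k\E_k[1-\pi_k]\le CKa^2$. \qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:best}}\label{app:lower}

The mechanism is related to Duistermaat's example of Gaussians on a triangle with an extra mode in the middle \citep{cpw}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $R=\Delta/\sqrt2$, $\ell=\log K$ and $L=s_0\sqrt{2\ell}$. We may assume that
\begin{equation}\label{eq:range}
r\ge1,\qquad Ar\le R\le t\sqrt{2\ell}-Ar,
\end{equation}
where $A\ge1$ is a constant to be chosen. Suppose that a maximizer $G$ is supported in $\bigcup_jB(Re_j,r)$, and let $p=\phi*G$. We will contradict $D(0)\le1$.

For $x\in[0,R]$, consider the events
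\[
\Omega_k=\{y:\ x\le y_k\le x+s,\ \ y_j\le L\text{ for all }j\ne k\}.
\]
Under $P_k$ the two conditions are independent. The second has probability at least $1-Ke^{-\ell}/2=1/2$. Thus $\omega=P_k(\Omega_k)$, which does not depend on $k$, is at least $ce^{-(R-x)^2/2s^2}$. By Jensen's inequality,
\[
1\ge D(0)\ge\frac\omega K\sum_k\E_k\Big[\frac{\phi}{p}\,\Big|\,\Omega_k\Big]\ge\omega\Big(\frac1K\sum_k\E_k\Big[\frac p\phi\,\Big|\,\Omega_k\Big]\Big)^{-1}.
\]
Since $p(y)/\phi(y)=\int e^{\theta\cdot y-|\theta|^2/2}dG(\theta)$, we obtain
\begin{equation}\label{eq:omega}
\omega\le\sup_{\theta\in\supp G}\ e^{-|\theta|^2/2}\,\frac1K\sum_k\E_k[e^{\theta\cdot Y}\mid\Omega_k].
\end{equation}

Let $\theta=Re_j+h$ with $|h|\le r$, so that $|\theta|^2/2\ge R^2/2-Rr$. Conditioning the coordinates other than the $k$th increases the expectation of a positive function by a factor of at most $2$. For $k=j$ this gives
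\[
\E_j[e^{\theta\cdot Y}\mid\Omega_j]\le2\exp\{(R+r)(x+1)+r^2/2\}\le\exp\{Rx+CRr\}.
\]
For $k\ne j$ and any $b\in[0,R]$, we have $Ry_j\le(R-b)L+by_j$ on $\Omega_k$. Hence
\[
\E_k[e^{\theta\cdot Y}\mid\Omega_k]\le2\exp\{r(R+1)+(R-b)L+s_0^2(b+r)^2/2\}\le\exp\{(R-b)L+s_0^2b^2/2+CRr\}.
\]
Inserting these bounds in \eqref{eq:omega}, we find an absolute constant $C_0$ such that, for all $x,b\in[0,R]$,
\begin{equation}\label{eq:Phi}
\Phi:=\frac{R^2}2-\frac{(R-x)^2}{2s^2}-\max\Big\{Rx-\ell,\ (R-b)L+\frac{s_0^2b^2}2\Big\}\le C_0Rr .
\end{equation}
In each case we now choose $x$ and $b$ so that $\Phi\ge\gamma ARr/4$. This contradicts \eqref{eq:Phi} when $A>4C_0/\gamma_0$.

\emph{Case (i).} Here $2s^2\ge1$ and $\ell=L^2/2s^2$. Take $x=\min\{R,L\}$ and $b=\min\{R,L/s^2\}$. By \eqref{eq:range}, $x-R/2\ge Ar/2$. If $L\le s^2R$, both entries of the maximum equal $RL-\ell$, and $\Phi=(\gamma/s^2)R(x-R/2)$. If $L>s^2R$, the maximum is $s^2R^2/2$ and $R-x\le\gamma R$, so
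\[
\Phi=\frac{\gamma R^2}2-\frac{(R-x)^2}{2s^2}\ge\gamma R\Big(x-\frac R2\Big).
\]
Either way $\Phi\ge\gamma ARr/2$.

\emph{Case (ii).} Here \eqref{eq:range} gives $\ell\ge\gamma(R+Ar)^2/2$, and $s_0^2=\gamma/2$. Take $x=\gamma R$ and $b=R$. Then
\[
\Phi=\min\{\ell-\gamma R^2/2,\ \gamma R^2/4\}\ge\gamma ARr/4 .
\]

\emph{Case (iii).} Again $\ell\ge\gamma(R+Ar)^2/2$, and now $\gamma\ge s^2$. Take $x=\gamma R+s^2Ar$ and $b=R$. Then
\[
\Phi=\min\Big\{\ell-\frac{\gamma R^2}2,\ \frac{(\gamma-s^2)R^2}2+s^2ARr\Big\}-\frac{s^2A^2r^2}2\ge\frac{\gamma ARr}2 .
\]

This proves the population statement. For samples, the log-likelihood obeys a uniform strong law over measures on the compact set $\bigcup_jB(Re_j,r)$, since this family is weakly compact and $\log(\phi*G)(y)$ is continuous in $G$ with an envelope quadratic in $y$. Suppose that $\Ghat$ is supported in that set infinitely often. Comparing its likelihood with that of a population maximizer shows that, almost surely, any weak limit point of this subsequence is a population maximizer supported in the same set. We have just excluded this.
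\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
We have $\tau\ge2s$, with equality only at $\sigma=\sqrt2\,s$. So the first assertion follows from Theorem~\ref{thm:exact}, and the second from cases (ii) and (iii) of Theorem~\ref{thm:lower}.

For the third, let $X$ be uniform on the centers $Re_k$ and let $u$ be a unit vector. By convexity $K^{u_k^2}\le1+Ku_k^2$, so $\E\exp\{(u\cdot X)^2\log K/R^2\}\le2$. Since $R/\sqrt{\log K}\le3s$, the whole mixture $P^{s,s}$ is $C_1s$-sub-Gaussian for an absolute constant $C_1$. By Proposition~\ref{prop:converse}, a point mass is a maximizer whenever $\sigma\ge C_1s$. For the remaining scales apply case (i) or (iii) of Theorem~\ref{thm:lower} with $r=C_1s$, noting that $t\ge2s$.
\end{proof}

\section{Proof of Theorem \ref{thm:hausdorff} and Corollary \ref{cor:shape}}\label{app:hausdorff}

\begin{proof}[Proof of Theorem~\ref{thm:hausdorff}]
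Let $p=\phi*G$ and $D_k(\theta)=\lambda_k\E_k[\phi(Y-\theta)/p(Y)]$. Draw $Y\sim P_k$, and then draw $\theta$ from the posterior $\phi(Y-\theta)\,dG(\theta)/p(Y)$. The law of $\theta$ is $dG_k=\lambda_k^{-1}D_k\,dG$. Since $D=1$ on $\supp G$, we have $G=\sum_k\lambda_kG_k$.

\emph{Every center is near the support.} Let $M_k=\int e^{\gamma|\theta-\mu_k|^2/8}dG_k$ and $W=\phi(Y-\mu_k)/p(Y)$. Then $\E W=D_k(\mu_k)/\lambda_k\le1/\lambda_k$. By Cauchy--Schwarz and Lemma~\ref{lem:tilt} with $h=0$,
\begin{align*}
M_k^2\le\E W\cdot\E\big[W^{-1}e^{\gamma|\theta-\mu_k|^2/4}\big]&\le\frac1{\lambda_k}\int e^{\gamma|\theta-\mu_k|^2/4}\,\E_k\frac{\phi(Y-\theta)}{\phi(Y-\mu_k)}\,dG(\theta)\\
&\le\frac1{\lambda_k}\int e^{-\gamma|\theta-\mu_k|^2/4}\,dG(\theta).
\end{align*}
In particular $M_k<\infty$. Substitute $G=\sum_j\lambda_jG_j$ and use $|\theta-\mu_k|^2/4+|\theta-\mu_j|^2/8\ge\Delta_{jk}^2/12$. This gives
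\[
M_k^2\le\sum_j\frac{\lambda_j}{\lambda_k}e^{-\gamma\Delta_{jk}^2/12}M_j\le\Lambda\max_jM_j .
\]
Hence $\max_kM_k\le\Lambda$, and by Jensen's inequality
\[
b_k:=\int|\theta-\mu_k|^2\,dG_k\le\frac8\gamma\log\Lambda .
\]
As $G_k\ll G$, the support of $G$ meets $B(\mu_k,\sqrt{b_k})$.

\emph{Every support point is near a center.} Let $\mu_k+h_k$ be the mean of $G_k$. By Jensen's inequality,
\[
p(y)\ge\lambda_k(\phi*G_k)(y)\ge\lambda_k\,\phi(y-\mu_k-h_k)\,e^{-(b_k-|h_k|^2)/2}.
\]
Lemma~\ref{lem:tilt} and the inequality $|x+v|^2\ge|x|^2/2-|v|^2$ now give
\[
D_k(\theta)\le\exp\Big(\frac{b_k}\gamma-\frac\gamma4|\theta-\mu_k|^2\Big)\le\Lambda^{8/\gamma^2}e^{-\gamma|\theta-\mu_k|^2/4}.
\]
Lemma~\ref{lem:packing}, with $\nu_j=\mu_j$, $t^2=3/\gamma$ and $\omega_j=\lambda_j$, gives $\sum_ke^{-\gamma|\theta-\mu_k|^2/6}\le\Lambda$. If $\theta\in\supp G$ is at distance $r$ from the set of centers, then
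\[
1=\sum_kD_k(\theta)\le\Lambda^{1+8/\gamma^2}e^{-\gamma r^2/12}.
\]
Thus $r^2\le108\,\gamma^{-3}\log\Lambda$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Choose a maximal set $x_1,\dots,x_K\in S$ with mutual distances greater than $s$, and partition $S$ into its Voronoi cells $V_k$. Then $S\cap B(x_k,s/2)\subset V_k\subset B(x_k,s)$. By Hoeffding's lemma, conditioning on the cell of $X$ gives a $\sqrt2\,s$-decomposition, with weights $G_0(V_k)$ and centers within $s$ of the $x_k$. Apply Theorem~\ref{thm:sample}(a) with $\beta=1/20$. We see that $P$, and with probability tending to one the empirical measure, has a $\frac32s$-decomposition with weights within a factor $2$ of $G_0(V_k)$ and centers within $2s$ of $x_k$.

For this decomposition and $\sigma=2s$ we have $12\tau^2\le110s^2$. The cells $V_j$ with $\Delta_{jk}<(i+1)s$ lie in $B(x_k,(i+6)s)$. By the doubling condition, this ball has mass at most $(4(i+6))^\kappa G_0(V_k)$. Therefore
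\[
\Lambda\le4\sum_{i\ge0}e^{-i^2/110}(4(i+6))^\kappa\le(C\kappa)^{\kappa/2}.
\]
The centers are within Hausdorff distance $3s$ of $S$, so Theorem~\ref{thm:hausdorff} gives the bound $\rho$.

For the last assertion, assign each support point to the unique connected set at distance less than $\rho$ from it. Points of different groups are more than $2\rho$ apart. The open $\rho$-balls around the points of one group cover the corresponding connected set, and each of them meets it. So any two points of the group are joined by a chain with steps shorter than $2\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm:sample} and Corollary \ref{cor:algo}}\label{app:sample}

\begin{lemma}\label{lem:empirical}
Let $\xi_1,\dots,\xi_N$ be i.i.d., centered and $1$-sub-Gaussian in $\R^d$, with empirical law $Q$ and sample mean $\bar\xi$.
\begin{enumerate}
\item[(a)] For $\beta\in(0,1/2]$, with probability at least $1-C_\beta^dN^{-c_\beta}$, $Q$ is $(1+\beta)$-sub-Gaussian and $|\bar\xi|\le1/2$.
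\item[(b)] For $x>0$, let $b^2=8+4(d+x)/\log(eN)$. With probability at least $1-e^{-x}$, $Q$ is $Cb$-sub-Gaussian and $|\bar\xi|\le b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $M(z)=\E e^{z\cdot\xi_1}$ and $F(z)=N^{-1}\sum_ie^{z\cdot\xi_i}-M(z)$. These are entire functions on $\mathbb C^d$. The inequality of \citet{vbe} states that $\E|\sum_iX_i|^a\le2\sum_i\E|X_i|^a$ for independent centered real variables and $1\le a\le2$. Applied to real and imaginary parts with $a=1+\beta/4$, it gives
\[
\E|F(v+iw)|\le CN^{1/a-1}e^{a|v|^2/2}.
\]
Define
\[
Z=\sup_{v\in\R^d,\ |w|\le1}e^{-(1+\beta)|v|^2/2}|F(v+iw)| .
\]
The value of $F$ at $v+iw$ is its average over the unit polydisc centered there. Each point $v'+iw'$ of this polydisc satisfies $|v'-v|^2\le d$, hence $(1+\beta/2)|v'|^2\le(1+\beta)|v|^2+C_\beta d$. Therefore
\[
\E Z\le C_\beta^d\int_{\R^d\times[-2,2]^d}e^{-(1+\beta/2)|v|^2/2}\,\E|F(v+iw)|\,dv\,dw\le C_\beta^dN^{-c_\beta}.
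\]

We have $F(0)=0$ and $\nabla F(0)=\bar\xi$. Cauchy's estimates on the discs $\{zu:|z|\le1\}$, for real unit vectors $u$, give $|\bar\xi|\le CZ$, and also $|F(v)-v\cdot\bar\xi|\le CZ|v|^2$ for real $|v|\le1/2$. We claim that for all real $v$,
\[
\log\big(M(v)+F(v)\big)-v\cdot\bar\xi\le(1+\beta+CZ)\,|v|^2/2 .
\]
For $|v|\le1/2$ this follows from $\log(M+F)\le\log M+F/M$ and $1\le M(v)\le e^{|v|^2/2}$. For $|v|\ge1/2$ it follows from $M+F\le(1+Z)e^{(1+\beta)|v|^2/2}$. The assertion therefore holds whenever $Z\le c\beta$, and Markov's inequality bounds the probability of the complement.

(b) Averaging the sub-Gaussian bound over $v\sim\mathcal N(0,I/2)$ gives $\E e^{|\xi|^2/4}\le2^{d/2}$ for every centered $1$-sub-Gaussian $\xi$. Apply this to $j^{-1/2}\sum_{i\in I}\xi_i$, where $|I|=j$. Except with probability $e^{-x}(eN/j)^{-2j}$,
\[
\Big|\frac1j\sum_{i\in I}\xi_i\Big|^2\le\frac4j\Big(d+x+2j\log\frac{eN}j\Big)\le b^2\log\frac{eN}j ,
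\]
where we used $j\log(eN/j)\ge\log(eN)$. There are at most $(eN/j)^j$ sets of size $j$, and $\sum_{j\le N}(eN/j)^{-j}\le1$. So the bound holds for all $I$ with probability at least $1-e^{-x}$. Taking $j=N$ gives $|\bar\xi|\le b$. Taking $I=\{i:u\cdot\xi_i\ge y\}$ gives $Q(u\cdot\xi\ge y)\le e^{1-y^2/b^2}$ for every unit vector $u$ and every $y>0$. The fact recalled at the end of Appendix~\ref{app:prelim} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Generate the sample together with its component labels. By Chernoff's bound, the counts satisfy $n\lambda_k/2\le N_k\le2n\lambda_k$ for all $k$, except with probability $2Ke^{-m/8}\le\alpha/2$. Given the labels, apply the relevant part of Lemma~\ref{lem:empirical} to the vectors $(Y_i-\mu_k)/s$ in each component, with failure probability $\alpha/(2K)$. This gives the stated decomposition.

Its separation is at least $\Delta-\sigma$, and its value of $K_*$ is at most $\sqrt2$ times the original one. After enlarging $C$, Theorem~\ref{thm:exact} applies at every admissible $\sigma$ and places each atom within $\sigma/2$ of its empirical center. Each atom is then within $\sigma$ of $\mu_k$.
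\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algo}]
The count $\widehat K(\sigma)$ is bounded by a packing number of $\Theta$, uniformly over $\Sigma$. So the penalty is $O(\log n)$. The function $\log(\phi_\sigma*G)(y)$ is continuous in $(\sigma,G)$ on the compact set of $\sigma\in\Sigma$ and probability measures $G$ on $\Theta$, with an envelope quadratic in $y$. By the uniform law of large numbers, $\widehat\ell_n(\sigma)/n$ converges uniformly to the continuous function $\max_G\mathcal L_\sigma(G)$, where $G$ ranges over these measures.

At $\sigma=s$ the model contains $P$. At any other scale it does not, because $\log(\phi_\sigma*G)(y)\sim-|y|^2/2\sigma^2$ as $|y|\to\infty$. Hence the limit is uniquely maximized at $s$, and $\sigmahat\to s$.

Now $2\tau(2s,s)=8s/\sqrt3$. Take $\eps=1/2$, and choose $\beta$ so small that, for all $\sigma$ near $2s$,
\[
\sigma\ge\tfrac32(1+\beta)s\qquad\text{and}\qquad 2\tau\big(\sigma,(1+\beta)s\big)\sqrt{\log K_*}\le\tfrac8{\sqrt3}s\sqrt{\log K_*}+s .
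\]
Theorem~\ref{thm:sample}(a) holds simultaneously at these scales, and hence at $2\sigmahat$ with probability tending to one. The unconstrained NPMLE is then supported in $\Theta$, so it is also the unique constrained one. Its atoms are at least $\Delta-6s>4\sigmahat$ apart, which gives $\widehat K(2\sigmahat)=K$.
\end{proof}

\end{document}
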